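\documentclass[10pt]{article}
\usepackage{fullpage,times,booktabs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[shortlabels]{enumitem}
\usepackage{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\Pr}{\mathop{\mathbf{Pr}}}
\newcommand{\E}{\mathop{\mathbf{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\sph}{\mathbb{S}^{k-1}}
\newcommand{\eps}{\epsilon}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\rt}{\mathrm{root}}
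\newcommand{\Dis}{\mathrm{Dis}}
\newcommand{\Fail}{\mathrm{Fail}}
\newcommand{\TR}{\mathtt{TreeRound}}

\title{Optimal Replicable Learning of Large-Margin Halfspaces\\ in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to constant factors, the dimension-free sample complexity of replicably learning large-margin halfspaces, and we attain it with a proper polynomial-time algorithm. For margin $\tau$, accuracy $\eps$, replicability $\rho$ and failure probability $\delta$, it is
\[
\Theta\left(\frac{\log(1/\eps)}{\eps\tau^4\rho^2}+\frac{\log(1/\delta)}{\eps}\right).
\]
The polynomial-time algorithms of \citet{KKLVZ} use $\widetilde O(\eps^{-1}\tau^{-7}\rho^{-2})$ and $\widetilde O(\eps^{-2}\tau^{-6}\rho^{-2})$ samples. They reached $\widetilde O(\eps^{-1}\tau^{-4}\rho^{-2})$ in time exponential in $\tau^{-2}$ and asked whether this rate can be reached efficiently. Our algorithm answers that question, and our lower bound shows that its remaining logarithms are necessary even for improper and inefficient learners.
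The main tool is a shared-randomness rounding of $\R^d$ to nearby integer points that runs in expected polynomial time and separates two points with probability at most nine times their \emph{Euclidean} distance. Earlier schemes with such a guarantee take exponential time. The same tool gives a sample-optimal polynomial-time algorithm for replicable mean estimation, which was left open by \citet{HIKLY}.
\end{abstract}

\section{Introduction}

A statistical finding is easier to check if repeating the analysis on new data returns the same answer. \citet{ILPS} made this a formal requirement on algorithms: two executions that share a random seed but see independent data should usually have identical outputs.

\begin{definition}[Replicability \citep{ILPS}]\label{def:rep}
An algorithm $\calA$ that takes $n$ examples and a random string $r$ is $\rho$-replicable if, for every distribution $\calD$, we have $\Pr[\calA(S,r)\ne\calA(S',r)]\le\rho$, where $S,S'\sim\calD^n$ and $r$ are independent.
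\end{definition}

We ask what this requirement costs in linear classification with a margin, the setting of the Perceptron \citep{Rosenblatt} and of support vector machines \citep{CV}. Unmarked norms are Euclidean.

\begin{definition}[Large-Margin Halfspaces]\label{def:margin}
A distribution $\calD$ on $(\R^d\setminus\{0\})\times\{-1,1\}$ has margin $\tau$ if some unit vector $w^\star$ satisfies $y\,x^\top w^\star\ge\tau\|x\|$ on the support of $\calD$.
\end{definition}

An algorithm $(\eps,\delta)$-\emph{learns} $\tau$-margin halfspaces if, on every such distribution, its output $h$ satisfies $\Pr_{(x,y)\sim\calD}[h(x)\ne y]\le\eps$ with probability at least $1-\delta$. It is \emph{proper} if $h$ has the form $x\mapsto\mathrm{sgn}(w^\top x)$. Sample sizes are fixed in advance throughout the paper.

The first replicable learners for this problem, due to \citet{ILPS}, need a number of samples polynomial in $d$. \citet*{KKLVZ} removed the dependence on $d$. They gave two polynomial-time algorithms, whose bounds are to our knowledge the best stated so far, and an exponential-time algorithm that uses fewer samples (Table~\ref{tab:summary}). They asked whether the rate $\widetilde O(\eps^{-1}\tau^{-4}\rho^{-2})$ of the latter is achievable efficiently, and whether the exponent $4$ can be lowered.

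A recent theorem of \citet{Zhang} implies a negative answer to the second question. It shows that replicably learning all labelings of $v$ points takes $\Omega(v^2\eps^{-1}\rho^{-2})$ samples, and every labeling of $\lfloor\tau^{-2}\rfloor$ orthonormal vectors has margin $\tau$. The first question is difficult already in this special case. The polynomial-time algorithm of \citet{Zhang} uses on the order of $v^3/(\eps\rho^2\log v)$ samples, which corresponds to $\tau^{-6}$ up to a logarithm.

\begin{table}[ht]
\centering
\caption{Replicable learning of $\tau$-margin halfspaces in $\R^d$ at constant $\delta$. Only $\widetilde O$ hides logarithms.}
\label{tab:summary}
\smallskip
\begin{tabular}{llll}
\toprule
Result & Sample Complexity & Running Time & Proper\\
\midrule
\textbf{Prior Work}\\
\citet{ILPS} & $\widetilde O((d^3\eps^{-4}\tau^{-10}\rho^{-2})^{1.01})$ & polynomial & No\\
\citet{KKLVZ}, SVM & $\widetilde O(\eps^{-1}\tau^{-7}\rho^{-2})$ & polynomial & Yes\\
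\citet{KKLVZ}, SGD & $\widetilde O(\eps^{-2}\tau^{-6}\rho^{-2})$ & polynomial & Yes\\
\citet{KKLVZ}, net & $\widetilde O(\eps^{-1}\tau^{-4}\rho^{-2})$ & exponential in $\tau^{-2}$ & Yes\\
Implied by \citet{Zhang} & $\Omega(\eps^{-1}\tau^{-4}\rho^{-2})$ & any & either\\
\midrule
\textbf{This Work}\\
Algorithm~\ref{alg:learn} (Theorem~\ref{thm:upper}) & $O(\eps^{-1}\tau^{-4}\rho^{-2}\log(1/\eps))$ & polynomial & Yes\\
Theorem~\ref{thm:lower} & $\Omega(\eps^{-1}\tau^{-4}\rho^{-2}\log(1/\eps))$ & any & either\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Our Contribution}

Our main result, proved in Section~\ref{sec:learn}, answers the first question.

\begin{theorem}[Efficient Replicable Algorithm~\ref{alg:learn}]\label{thm:upper}
Let $\eps,\rho,\delta\in(0,1/2]$ and $\tau\in(0,1]$. There is a proper $\rho$-replicable algorithm that $(\eps,\delta)$-learns $\tau$-margin halfspaces in $\R^d$ from
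\[
O\left(\frac{\log(1/\eps)}{\eps\tau^4\rho^2}+\frac{\log(1/\delta)}{\eps}\right)
\]
examples. Its worst-case running time is polynomial in $d,1/\eps,1/\tau,1/\rho,\log(1/\delta)$ and the bit length of the examples.
\end{theorem}

Replicability holds on all distributions, including those without a margin. The sample bound improves on all three algorithms of \citet{KKLVZ}, the exponential-time one included. In Section~\ref{sec:lower} we show that it is optimal in the four parameters jointly.

\begin{theorem}[Matching Lower Bound]\label{thm:lower}
There is an absolute constant $\tau_0>0$ such that the following holds. Let $\eps\le10^{-5}$, $\tau\le\tau_0$, $\rho\le1/8$, $\delta\le1/4$ and $d\ge\tau^{-2}\ln(1/\eps)$. Every algorithm, proper or not, that $(\eps,\delta)$-learns $\tau$-margin halfspaces in $\R^d$ and is $\rho$-replicable on distributions with margin $\tau$ uses
\[
\Omega\left(\frac{\log(1/\eps)}{\eps\tau^4\rho^2}+\frac{\log(1/\delta)}{\eps}\right)
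\]
examples.
\end{theorem}

Compared with the consequence of \citet{Zhang} described above, the new part of Theorem~\ref{thm:lower} is the factor $\log(1/\eps)$.

Our algorithm follows the plan of \citet{KKLVZ}: compute a normal vector that varies little between samples, then round it with shared randomness. Their rounding, taken from \citet{AK}, treats the coordinates separately, so its disagreement probability is governed by the $\ell_1$ distance. Even after a projection to dimension about $\tau^{-2}$, the passage from $\ell_2$ to $\ell_1$ costs a factor $\tau^{-2}$ in samples. The spherical cubes of \citet{KORW} are governed by the $\ell_2$ distance, but their rounding procedure takes exponential time. We obtain an $\ell_2$ guarantee efficiently.

\begin{theorem}[Efficient Euclidean Rounding]\label{thm:round}
There is a randomized algorithm $\TR:\R^d\to\Z^d$ with the following properties.
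\begin{enumerate}[(i)]
\item For all $\theta,\theta'\in\R^d$, under shared randomness, $\Pr[\TR(\theta)\ne\TR(\theta')]\le9\|\theta-\theta'\|$.
\item The output $z=\TR(\theta)$ satisfies $\|z-\theta\|_\infty<3/2$. For every fixed $x$ with $\|x\|\le1$ and every $t>0$, we have $\Pr[(z-\theta)^\top x\le-t]\le3e^{-t^2/2}$.
\item On rational inputs, the expected running time is polynomial in the length of the input.
\end{enumerate}
\end{theorem}

The scheme builds the integer point along a binary tree over the coordinates and keeps a short random list of partial solutions at each node. A partial solution should be kept with probability roughly proportional to its weight. This weight depends on $\theta$, so two executions might make different decisions. We therefore attach to each partial solution a noisy copy of the logarithm of its weight, and let the decision depend on this label instead. Noise of width $W$ multiplies the Fisher information about $\theta$ by $1+O(W^{-2})$ per level and lengthens the lists by a factor $2^{O(W)}$. The tree has $\log_2d$ levels, so $W=\Theta(\sqrt{\log d})$ keeps both losses small.

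Since Theorem~\ref{thm:round} loses nothing with the dimension, our learner needs no random projection. It also needs no averaging over batches, because a single regularized minimization of the squared hinge loss is stable enough.

\paragraph{Efficient Replicable Mean Estimation.}
\citet{HIKLY} proved that replicable mean estimation under bounded covariance has sample complexity $\Theta(d^2\eps^{-2}\rho^{-2})$. Their polynomial-time algorithm uses $O(d^3\eps^{-2}\rho^{-2}\log\log d/\log d)$ samples. They showed that closing this gap is equivalent to constructing efficient approximate tilings of low surface area, and left that as their main open problem. Theorem~\ref{thm:round} closes the gap; the proof is in Appendix~\ref{app:round}.

\begin{corollary}\label{cor:mean}
Let $\eps,\rho\in(0,1)$. For distributions on $\R^d$ with covariance at most the identity, there is a polynomial-time algorithm that uses $O(d^2\eps^{-2}\rho^{-2})$ samples, is $\rho$-replicable, and with probability at least $1-\rho$ returns a point within distance $\eps$ of the mean.
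\end{corollary}

\subsection{Related Work}

The closest precursor of Theorem~\ref{thm:round} is the work of \citet{KORW}. From it we take the idea of rounding by correlated sampling from a smooth product distribution. Merging and pruning lists along a tree is familiar from the generalized birthday algorithm \citep{Wagner} and, with importance weights, from divide-and-conquer sequential Monte Carlo \citep{Lindsten}. What we add are the noisy labels, which make the pruning independent of the input, and their analysis.

The stability of regularized risk minimization is classical \citep{BE}, and \citet{Eaton} combine it with rounding for replicable ridge regression. Bounding the gradient of a smooth loss by its value is the device behind the fast rates of \citet{SST}. Random thresholds were used for replicability by \citet{ILPS}. Our last stage tests proposals against such thresholds and falls back on a consistent hypothesis; this is the filter that \citet{Zhang} uses for finite classes. The isoperimetric approach to lower bounds is due to \citet{HIKLY}, and \citet{Zhang} developed a version for realizable learning. Our hard distributions are of the hidden-direction type used by \citet{DKS}.

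\paragraph{Replicability.}
\citet{Bun} related replicability to differential privacy and gave replicable learners for finite classes, and \citet{Bani} proved composition theorems. For realizable learning of a finite class $\mathcal H$, \citet{LMPS} proved a lower bound of nearly $(\log|\mathcal H|)^{3/2}$. \citet{Zhang} then showed that the worst-case rate is $\Theta(\eps^{-1}(\rho^{-2}\log^2|\mathcal H|+\log(1/\delta)))$. General finite-class learners enumerate the class, so they take exponential time on a net of halfspaces.

\paragraph{Large-Margin Halfspaces.}
\citet{LNUZ} gave private learners whose sample complexity does not depend on the dimension. \citet{Blondal} studied list replicability, in which no randomness is shared, and showed that the list size must grow linearly with $d$.

\section{The Main Tool: The Tree Rounding Scheme}\label{sec:round}

After padding the input with zeros, we may assume that $d=2^H$ with $H\ge1$. Put $W=\lceil8\sqrt H\rceil$ and $R=4^W$, so that $R=d^{o(1)}$. We use the quadratic B-spline $B$ and its dilation $K$:
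\begin{equation}\label{eq:spline}
B(t)=\begin{cases}\frac34-t^2,&|t|\le\frac12,\\[2pt] \frac12\left(\frac32-|t|\right)^2,&\frac12\le|t|\le\frac32,\\[2pt] 0,&|t|\ge\frac32,\end{cases}
\qquad\qquad K(t)=\frac1W B\left(\frac tW\right).
\end{equation}
For every real $t$, both $j\mapsto B(j-t)$ and $j\mapsto K(j-t)$ are probability distributions on $\Z$ (Lemma~\ref{lem:spline}). Let $\lg$ be the piecewise linear function that agrees with $\log_2$ at the powers of two. We use it so that all arithmetic is rational. It satisfies $|\lg p-\log_2p|\le1$ and $1\le p\lg'(p)\le2$, where $\lg'$ is the right derivative.

\paragraph{Candidates and weights.}
Take the complete binary tree whose leaves are the coordinates $1,\dots,d$. Each node $v$ has a countable set $\calC_v$ of \emph{candidates}. At a leaf, $\calC_v=\Z$. At a node with children $v_0,v_1$, we set $\calC_v=\calC_{v_0}\times\calC_{v_1}\times\Z$ and call the last entry the \emph{label}. The leaf entries of a root candidate $c$ form a point $z(c)\in\Z^d$.

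The input $\theta$ gives the candidate $z$ at leaf $i$ the weight $\pi_\theta(z)=B(z-\theta_i)$. At an internal node,
\begin{equation}\label{eq:weight}
\pi_\theta(c_0,c_1,j)=p\,K(j-\lg p),\qquad\text{where } p=\pi_\theta(c_0)\pi_\theta(c_1),
\end{equation}
and the weight is $0$ if $p=0$. By induction, $\pi_\theta$ is a finitely supported probability distribution on each $\calC_v$. Summing out the labels from the root downwards shows that under $\pi_\theta$ the point $z(c)$ has the product law $\prod_iB(z_i-\theta_i)$. The next lemma says that, in spite of the labels, the weights are Lipschitz in the Euclidean norm.

\begin{lemma}[Stability of the Weights]\label{lem:weights}
For all $\theta,\theta'\in\R^d$, we have $\sum_{c\in\calC_\rt}|\pi_\theta(c)-\pi_{\theta'}(c)|\le3\|\theta-\theta'\|$.
\end{lemma}

\paragraph{Pruning.}
Set $s(c)=1$ for leaf candidates. For $c=(c_0,c_1,j)$ set
\[
s(c)=\min\{s(c_0)s(c_1),\;2dR\cdot2^j\},\qquad q(c)=\frac{s(c)}{s(c_0)s(c_1)}.
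\]
The shared randomness supplies a family $(U_v(c))_{c\in\calC_v}$ for every internal node $v$, and one more family $(U_*(c))_{c\in\calC_\rt}$. Different families are mutually independent. Within a family, the variables are uniform on $[0,1]$ and pairwise independent.

Every leaf candidate is \emph{alive}. A candidate $c=(c_0,c_1,j)$ at $v$ is alive if $c_0$ and $c_1$ are alive and $U_v(c)<q(c)$. Being alive does not depend on $\theta$. The \emph{list} $\calL_v$ consists of the alive candidates at $v$ with positive weight. Algorithm~\ref{alg:round} computes the lists from the leaves upwards and then selects a set $A_\theta$ of accepted root candidates.

\begin{algorithm}[ht]
\caption{$\TR(\theta)$}\label{alg:round}
\begin{algorithmic}[1]
\REPEAT
\STATE Take fresh families $U_v$ and $U_*$ \hfill (shared randomness)
\STATE $\calL_i\gets\{z\in\Z:|z-\theta_i|<3/2\}$ for each leaf $i$
\FOR{each internal node $v$, children first}
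\STATE $\calL_v\gets\{c\in\calL_{v_0}\times\calL_{v_1}\times\Z:\ \pi_\theta(c)>0,\ U_v(c)<q(c)\}$
\ENDFOR
\STATE $A_\theta\gets\{c\in\calL_\rt:\ U_*(c)<\pi_\theta(c)/s(c)\}$
\UNTIL{$A_\theta\ne\emptyset$}
\STATE \textbf{return} $z(c)$ for the lexicographically first $c\in A_\theta$
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Pruning]\label{lem:prune}
For every $\theta$, one round of Algorithm~\ref{alg:round} satisfies the following.
\begin{enumerate}[(a)]
\item Each candidate $c$ is alive with probability $s(c)$, and $\pi_\theta(c)\le s(c)$.
\item $\E|\calL_v|\le6dWR^2$ for every node $v$.
\item $\Pr[A_\theta\ne\emptyset]\ge1/3$.
\end{enumerate}
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:round}.

\begin{proof}[Proof of Theorem~\ref{thm:round}]
By Lemma~\ref{lem:prune}(a), in one round every root candidate $c$ satisfies
\[
\Pr[c\in A_\theta]=\pi_\theta(c),\qquad\Pr[c\in A_\theta\triangle A_{\theta'}]=|\pi_\theta(c)-\pi_{\theta'}(c)|.
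\]
Lemma~\ref{lem:weights} and a union bound give $\Pr[A_\theta\ne A_{\theta'}]\le3\|\theta-\theta'\|$. The execution on $\theta$ reaches round $i$ with probability at most $(2/3)^{i-1}$, and this event is independent of the randomness of round $i$. The two outputs can differ only if $A_\theta\ne A_{\theta'}$ in a round that this execution reaches. Summing over $i$ proves (i).

The same summation shows that $c$ is the selected candidate with probability at most $3\pi_\theta(c)$. Hence the law of the output is at most $3\prod_iB(z_i-\theta_i)$ pointwise. Under the product law, the variables $z_i-\theta_i$ are independent, have mean zero, are smaller than $3/2$ in absolute value, and each ranges over an interval of length $2$. Hoeffding's inequality now gives (ii).

For (iii), a node $v$ examines at most $3W|\calL_{v_0}||\calL_{v_1}|$ candidates, and the two lists are independent. By Lemma~\ref{lem:prune}(b), a round examines $d^{3+o(1)}$ candidates in expectation. The number of rounds has a geometric tail. Appendix~\ref{app:bits} shows that each examination takes expected polynomial time, including the generation of $U_v(c)$.
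\end{proof}

\section{Replicably Learning Large-Margin Halfspaces: Algorithm~\ref{alg:learn}}\label{sec:learn}

This section proves Theorem~\ref{thm:upper}. We replace each example $(x,y)$ by $\xi=yx/\|x\|$. We use only that $\|\xi\|\le1$ and, when $\calD$ has margin $\tau$, that $\xi^\top w^\star\ge\tau$. Let $\err(w)=\Pr[w^\top\xi\le0]$, which bounds the classification error of $w$, and let $\err_V(w)$ be its empirical value on a sample $V$.

\paragraph{Description of Algorithm~\ref{alg:learn}.}
The parameters are
\begin{gather*}
a=\frac{\eps}{256},\qquad\lambda=\frac{a\tau^2}{4},\qquad\Lambda=\left\lceil\sqrt{8\ln(200/\eps)}\right\rceil,\qquad\gamma=\frac{\rho}{360\Lambda},\qquad T=\left\lceil\log_2\frac4\rho\right\rceil,\qquad\kappa=\lfloor\tau^{-2}\rfloor,\\
n=\left\lceil\frac{8a}{\lambda^2\gamma^2}\right\rceil,\qquad m=\left\lceil\frac C\eps\left(\frac1{\rho^2}+\frac1{\tau^2}\ln\frac2{\eps\tau}+\ln\frac1\delta\right)\right\rceil.
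\end{gather*}
The absolute constant $C$ is large enough that
\begin{equation}\label{eq:m}
\eps m\ge3200\rho^{-2},\qquad Te^{-\eps m/8}\le\delta/2,\qquad(m+1)^\kappa e^{-\eps(m-\kappa)}\le\delta/2.
\end{equation}
For the last condition, use $\kappa\ln(m+1)\le\eps(m+1)/2+\kappa\ln(2\kappa/\eps)$. With the squared hinge loss $\ell(t)=\frac12\max\{0,2-t\}^2$, define
\[
F(w)=\E[\ell(w^\top\xi)]+\frac\lambda2\|w\|^2,\qquad F_S(w)=\frac1n\sum_{\xi\in S}\ell(w^\top\xi)+\frac\lambda2\|w\|^2.
\]

Let $N$ be the least power of two with $N\ge100/\rho$. A \emph{threshold at scale $\beta$} is a uniformly random element $\alpha$ of $\{\beta(1+i/N):0\le i<N\}\subset[\beta,2\beta)$. For fixed reals $p,p'$,
\begin{equation}\label{eq:threshold}
\Pr[\text{exactly one of $p,p'$ is at most }\alpha]\le|p-p'|/\beta+\rho/100.
\end{equation}
Each call to $\TR$ is stopped after $100/\rho$ times the expected-time bound of Theorem~\ref{thm:round}(iii), so it times out with probability at most $\rho/100$. In the analysis, $z_t$ denotes the result that the call would have without this limit. Each threshold and each call reads its own part of the shared string, fixed in advance.

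\begin{algorithm}[ht]
\caption{Optimal Replicable Learner for Large-Margin Halfspaces}\label{alg:learn}
\begin{algorithmic}[1]
\STATE Draw independent samples $S$ of size $n$ and $V$ of size $m$
\STATE Compute $\hat w$ with $F_S(\hat w)\le\min_wF_S(w)+\lambda\gamma^2/2$ by gradient descent
\STATE Draw a threshold $\alpha_0$ at scale $a$ \hfill (shared randomness)
\STATE \textbf{if} $F_S(\hat w)>\alpha_0$ \textbf{then return} the first basis vector $e_1$
\FOR{$t=1,\dots,T$}
\STATE $z_t\gets\TR(\Lambda\hat w)$ \hfill (shared randomness)
\STATE Draw a threshold $\alpha_t$ at scale $\eps/4$ \hfill (shared randomness)
\STATE \textbf{if} the call did not time out and $\err_V(z_t)\le\alpha_t$ \textbf{then return} $z_t$
\ENDFOR
\STATE Run the Perceptron on $V$ for at most $\kappa$ updates
\STATE \textbf{return} its vector $w$ if $\err_V(w)=0$, and $e_1$ otherwise
\end{algorithmic}
\end{algorithm}

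We call the comparison with $\alpha_0$ the \emph{initial test}, and each iteration of the loop a \emph{trial}. The initial test serves only to ensure replicability on distributions without a margin. The returned vector is never zero and may be normalized.

\paragraph{Correctness of Algorithm~\ref{alg:learn}.}
Suppose that $\calD$ has margin $\tau$. For every sample, $F_S(2w^\star/\tau)=2\lambda/\tau^2=a/2$. Thus $F_S(\hat w)\le a\le\alpha_0$, and the algorithm continues past the initial test.

Each $z_t$ is independent of $V$. If $\err(z_t)>\eps$, a Chernoff bound gives $\Pr[\err_V(z_t)\le\eps/2]\le e^{-\eps m/8}$. By \eqref{eq:m}, the loop returns a vector of error above $\eps$ with probability at most $\delta/2$.

For the fallback we use the compression argument of \citet{LW}. The Perceptron starts at $w=0$ and repeatedly adds to $w$ a point $\xi\in V$ with $w^\top\xi\le0$. It reaches $\err_V(w)=0$ within $\kappa$ updates \citep{Novikoff}. Its output is therefore determined by one of at most $(m+1)^\kappa$ sequences of indices. For a fixed sequence, the probability that the sum has error above $\eps$ and yet is correct on all the other points of $V$ is at most $e^{-\eps(m-\kappa)}$. By \eqref{eq:m}, the fallback has error above $\eps$ with probability at most $\delta/2$.

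\paragraph{Replicability of Algorithm~\ref{alg:learn}.}
Now let $\calD$ be arbitrary. Let $w_\lambda$ be the minimizer of $F$, and put $F^*=F(w_\lambda)$. We need the following estimates, proved in Appendix~\ref{app:learn}.

\begin{lemma}[Stability of the Minimizer]\label{lem:erm}
For every distribution, $\E|F_S(\hat w)-F^*|\le\gamma\max\{F^*,a\}$. If $F^*\le4a$, then also $\E\|\hat w-w_\lambda\|\le2\gamma$ and $\Pr[w_\lambda^\top\xi\le1]\le\eps/32$.
\end{lemma}

If $F^*>4a$, Markov's inequality gives $\Pr[F_S(\hat w)\le2a]\le2\gamma$. Both executions then return $e_1$ except with probability $4\gamma\le\rho$. Assume from now on that $F^*\le4a$, and mark the second execution with primes. By Lemma~\ref{lem:erm} and \eqref{eq:threshold}, the two initial tests disagree with probability at most $8\gamma+\rho/100$.

The \emph{outcome} of a trial is the vector it would return, or the symbol ``fail''. We define it whether or not the trial is reached. Given $S,V,S',V'$, the pairs of outcomes of the $T$ trials are i.i.d. Let $P$ be the conditional probability that a trial of the first execution does not fail, and let $Q$ be the conditional probability that the two outcomes of a trial differ.

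\emph{A trial usually succeeds.} Let $G$ be the event that $\|\hat w-w_\lambda\|\le1/2$ and that at most an $\eps/16$ fraction of $V$ has $w_\lambda^\top\xi\le1$. By Lemma~\ref{lem:erm}, Markov's inequality and a Chernoff bound,
\[
\Pr[G^c]\le4\gamma+e^{-\eps m/96}.
\]
Fix samples in $G$. A point $\xi\in V$ with $w_\lambda^\top\xi>1$ has $\Lambda\hat w^\top\xi\ge\Lambda/2$. Theorem~\ref{thm:round}(ii) then gives $\Pr[z_t^\top\xi\le0]\le3e^{-\Lambda^2/8}\le\eps/64$. So the expectation of $\err_V(z_t)$ is at most $5\eps/64$, and $\err_V(z_t)>\eps/4$ has probability at most $5/16$. Allowing for a timeout, we get $P\ge1/2$ on $G$.

\emph{The outcomes usually agree.} A timeout occurs in one of the two executions with probability at most $\rho/50$. By Theorem~\ref{thm:round}(i),
\[
\Pr[z_t\ne z_t']\le9\Lambda\E\|\hat w-\hat w'\|\le36\Lambda\gamma=\rho/10.
\]
In the remaining case, the outcomes differ only if $\alpha_t$ separates $\err_V(z_t)$ from $\err_{V'}(z_t)$. Condition on $z_t$, which is independent of $(V,V',\alpha_t)$. If $\err(z_t)>\eps$, separation has probability at most $2e^{-\eps m/8}\le\rho/10$. Otherwise $\E|\err_V(z_t)-\err_{V'}(z_t)|\le\sqrt{2\eps/m}$, and \eqref{eq:threshold} bounds the probability by $\sqrt{32/(\eps m)}+\rho/100\le\rho/10+\rho/100$. Adding these terms gives $\E[Q]\le\rho/4$.

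\emph{Combining the bounds.} Suppose that the initial tests agree and the outputs differ. Then either all $T$ trials of the first execution fail, or for some $t$ its first $t-1$ trials fail and the two outcomes of trial $t$ differ. Given samples in $G$, this has probability at most $2^{-T}+2Q$. The outputs therefore differ with probability at most
\[
\left(8\gamma+\frac{\rho}{100}\right)+\left(4\gamma+e^{-\eps m/96}\right)+\frac\rho4+\frac\rho2\le\rho.
\]

\paragraph{Sample Complexity \& Running Time of Algorithm~\ref{alg:learn}.}
We have $n=\lceil128/(a\tau^4\gamma^2)\rceil=O(\eps^{-1}\tau^{-4}\rho^{-2}\log(1/\eps))$ and $m=O(n+\eps^{-1}\log(1/\delta))$, which is the claimed bound.

To work with rational numbers only, decrease $\eps,\tau,\rho,\delta$ to powers of two. Instead of dividing $x$ by its norm, scale it by a power of two so that its norm lies in $(1/2,1]$; this at most halves the margin. The function $F_S$ is $\lambda$-strongly convex and $(1+\lambda)$-smooth, and $F_S(0)=2$. Gradient descent from $0$ thus finds $\hat w$ in $O(\lambda^{-1}\log(1/(\lambda\gamma)))$ steps. Each step is piecewise affine and adds polynomially many bits to the iterate. The calls to $\TR$ have polynomial time limits, and the Perceptron makes at most $\kappa$ updates. This completes the proof of Theorem~\ref{thm:upper}.

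\section{Replicably Learning Large-Margin Halfspaces: The Lower Bound}\label{sec:lower}

This section proves Theorem~\ref{thm:lower}. We construct distributions indexed by a sphere, such that any one classifier is accurate on an exponentially small part of the sphere. For a fixed seed, a replicable learner divides most of the sphere into cells on which its output is nearly constant. Small cells have large boundaries, and the learner is not replicable near a boundary. As usual, learners and classifiers are assumed to be measurable.

\paragraph{Description of the Hard Distributions.}
Put $b=\sqrt{2\ln(1/\eps)}$ and $k=\lfloor b^2/(16\tau^2)\rfloor$, so that $k+1\le d$. By taking $\tau_0$ small, we may assume that $k\ge72b^2$ and that $k$ exceeds any given absolute constant. Let $\sigma$ be the uniform probability measure on the unit sphere $\sph$, with geodesic distance $\dist$. Let $\mu$ be the uniform probability measure on $\sqrt k\,\sph$. For $\theta\in\sph$ and $x\sim\mu$, the projection $\theta^\top x$ has density $\omega(t)\propto(1-t^2/k)^{(k-3)/2}$. With $B$ as in \eqref{eq:spline}, define
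\[
\eta(t)=\frac1bB\left(\frac tb-\frac92\right),\qquad
\psi(t)=\begin{cases}1,&t\le b,\\ \cos^2\frac{\pi(t-b)}{2b},&b\le t\le2b,\\ 0,&t\ge2b,\end{cases}
\qquad\phi_+=\frac\eta\omega,\qquad\phi_-=\frac{\psi}{\int\psi\omega}.
\]
Let $\nu_\theta^\pm$ be the probability measure with density $\phi_\pm(\theta^\top x)$ with respect to $\mu$. With probability $4\eps$, the distribution $\calD_\theta$ draws $x\sim\nu^+_\theta$ and gives it the label $+1$. Otherwise it draws $x\sim\nu^-_\theta$ and gives it the label $-1$. The feature vector is $\bar x=(x,\sqrt k)$, padded with zeros.

Positive examples have $\theta^\top x\in[3b,6b]$, and negative examples have $\theta^\top x\le2b$. The vector $w=(\theta,-5b/(2\sqrt k))$ therefore satisfies $y\,w^\top\bar x\ge b/2$. Since $\|w\|\le\sqrt2$ and $\|\bar x\|=\sqrt{2k}$, the margin of $\calD_\theta$ is at least $b/(4\sqrt k)\ge\tau$.

The next two lemmas are proved in Appendix~\ref{app:lower}.

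\begin{lemma}[Smoothness of the Family]\label{lem:lip}
For every event $E$, the function $\theta\mapsto\calD_\theta^n(E)$ is $L$-Lipschitz on $\sph$, where $L=50b\sqrt{n\eps}$.
\end{lemma}

\begin{lemma}[Accurate Regions are Small]\label{lem:small}
Let $\Delta=1/720$. For a classifier $h$, let $\Theta_h$ be the set of $\theta$ for which $h$ has error at most $\eps$ on $\calD_\theta$. Then
$\sigma\{\theta:\dist(\theta,\Theta_h)<\Delta/2\}\le e^{-(k-2)\Delta^2/8}$.
\end{lemma}

\paragraph{The Cost of Replicability.}
Let $\calA$ be a learner as in Theorem~\ref{thm:lower} with $n$ samples, and fix its random string $r$. Put $f_h(\theta)=\Pr_{S\sim\calD_\theta^n}[\calA(S,r)=h]$. All the measures $\calD_\theta^n$ have densities with respect to one finite measure, so only countably many $f_h$ are not identically zero. Let $\Dis_r(\theta)$ be the probability that two independent samples from $\calD_\theta^n$ give different outputs. Let $\Fail_r(\theta)$ be the probability that the output has error above $\eps$. Writing $t_+=\max\{t,0\}$, define
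\[
g_h(\theta)=\min\{1,(4f_h(\theta)-2)_+\}\cdot\left(1-\frac2\Delta\dist(\theta,\Theta_h)\right)_+,
\]
with $g_h=0$ if $\Theta_h$ is empty. Each $g_h$ is Lipschitz and vanishes outside the set in Lemma~\ref{lem:small}. The isoperimetric inequality \eqref{eq:sobolev} therefore gives an absolute constant $c_1>0$ with
\begin{equation}\label{eq:iso}
\int\|\nabla g_h\|\,d\sigma\ge c_1k\int g_h\,d\sigma.
\end{equation}

We bound both sides after summing over $h$. At each $\theta$, at most one $h$ has $f_h(\theta)>1/2$. If $1/2<f_h(\theta)<3/4$, then $\Dis_r(\theta)\ge2f_h(1-f_h)\ge3/8$. The gradient of a Lipschitz function vanishes almost everywhere on each level set. Hence, by Lemma~\ref{lem:lip}, almost everywhere
\begin{equation}\label{eq:gradsum}
\sum_h\|\nabla g_h\|\le\sum_h\left(4L\,\one\{\tfrac12<f_h<\tfrac34\}+\frac2\Delta\one\{f_h>\tfrac12\}\right)\le11L\,\Dis_r+\frac2\Delta.
\end{equation}
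On the other hand,
\begin{equation}\label{eq:masssum}
\sum_hg_h\ge1-4\,\Dis_r-\tfrac43\Fail_r.
\end{equation}
Indeed, suppose that the right side is positive at $\theta$. Then $\Dis_r(\theta)<1/4$, so some $h$ has $f_h(\theta)>3/4$. Also $\Fail_r(\theta)<3/4$, so $\theta\in\Theta_h$ for this $h$, and $g_h(\theta)=1$.

Sum \eqref{eq:iso} over $h$, insert \eqref{eq:gradsum} and \eqref{eq:masssum}, and average over $r$. This yields
\[
11L\rho+1440\ge c_1k\left(1-4\rho-\tfrac43\delta\right)\ge\frac{c_1k}{6}.
\]
Since $k$ is large, $L=\Omega(k/\rho)$. Consequently
\[
n=\frac{L^2}{2500\,b^2\eps}=\Omega\left(\frac{k^2}{b^2\eps\rho^2}\right)=\Omega\left(\frac{\log(1/\eps)}{\eps\tau^4\rho^2}\right).
\]

\paragraph{The Cost of Confidence.}
The remaining term is standard. Consider the two distributions that put mass $1-2\eps$ on $(e_1,1)$ and mass $2\eps$ on $(e_2,1)$ and $(e_2,-1)$, respectively. Both have margin $1/\sqrt2$. With probability $(1-2\eps)^n\ge e^{-4\eps n}$ the sample misses $e_2$. On one of the two distributions the learner therefore fails with probability at least $e^{-4\eps n}/2$. For $\delta\le1/4$, this forces $n\ge\ln(1/\delta)/(8\eps)$ and completes the proof of Theorem~\ref{thm:lower}.

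\section{Conclusion}

For replicable learning of large-margin halfspaces in high dimension, polynomial running time and proper output cost only a constant factor in samples. Several questions remain. Our lower bound assumes $d\ge\tau^{-2}\ln(1/\eps)$, and we have not determined the exact rate in smaller dimension. The rounding scheme examines $d^{3+o(1)}$ candidates, and a version running in nearly linear time would be of interest. Finally, our accuracy guarantee assumes noiseless labels, and we do not know the optimal replicable rates under random or Massart noise.

\appendix

\section{Deferred Tools}

\subsection{The Quadratic B-Spline}

\begin{lemma}\label{lem:spline}
The function $B$ is a continuously differentiable probability density, and $(B')^2\le2B$. For every real $t$ the following hold, where sums of ratios run over the terms with positive denominator.
\begin{enumerate}[(a)]
\item The numbers $B(j-t)$, $j\in\Z$, form a distribution with mean $t$, supported on at most three consecutive integers. Moreover, $\sum_jB'(j-t)=0$ and $\sum_jB'(j-t)^2/B(j-t)\le6$.
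\item The numbers $K(j-t)$, $j\in\Z$, form a distribution supported on at most $3W$ integers. Moreover, $\sum_jK'(j-t)=0$ and $\sum_jK'(j-t)^2/K(j-t)\le6/W^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first sentence follows directly from \eqref{eq:spline}. Write $t=j_0+f$ with $j_0\in\Z$ and $|f|\le1/2$. The values of $B(j-t)$ at $j=j_0-1,j_0,j_0+1$ are $\frac12(\frac12-f)^2$, $\frac34-f^2$ and $\frac12(\frac12+f)^2$, and all other values vanish. They sum to $1$ and have mean $j_0+f$. For $K$, each residue class of $j$ modulo $W$ contributes $1/W$ to the sum, and $K$ is positive only on an open interval of length $3W$. Differentiating the two normalizations in $t$ shows that the derivatives sum to zero. The last bounds follow from $(B')^2\le2B$ and $(K')^2\le2W^{-3}K$.
\end{proof}

\subsection{Isoperimetry on the Sphere}

Let $\sigma^+$ denote the lower Minkowski content with respect to $\sigma$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

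\begin{lemma}\label{lem:sphere}
Let $k\ge3$ and let $E\subseteq\sph$ be a Borel set.
\begin{enumerate}[(a)]
\item \textup{(L\'evy; see \citealp{Ledoux}.)} If $\sigma(E)\ge1/2$, then $\sigma\{\theta:\dist(\theta,E)\ge t\}\le e^{-(k-2)t^2/2}$ for all $t>0$.
\item \textup{\citep{BL}} $\sigma^+(E)\ge\sqrt{k-2}\;\varphi(\Phi^{-1}(\sigma(E)))$.
\item \textup{(Co-area inequality; \citealp{BH}.)} Every Lipschitz $g\ge0$ satisfies $\int\|\nabla g\|\,d\sigma\ge\int_0^\infty\sigma^+\{g>t\}\,dt$.
\end{enumerate}
\end{lemma}

There is an absolute constant $c>0$ with $\varphi(\Phi^{-1}(p))\ge cp\sqrt{\ln(1/p)}$ for $0<p\le1/2$. Applying (b) to the level sets in (c), we find that every Lipschitz $g\ge0$ with $\sigma\{g>0\}\le p\le1/2$ satisfies
\begin{equation}\label{eq:sobolev}
\int\|\nabla g\|\,d\sigma\ge c\sqrt{(k-2)\ln(1/p)}\int g\,d\sigma.
\end{equation}

\section{Details for Section~\ref{sec:round}}\label{app:round}

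\subsection{The Proof of Lemma~\ref{lem:weights}}

Put $u=\theta'-\theta$ and $\pi=\pi_{\theta+tu}$ for $t\in[0,1]$. A dot denotes the derivative in $t$.

We first deal with differentiability. For fixed $j$, the map $p\mapsto pK(j-\lg p)$ is continuous on $[0,1]$, vanishes near $0$, and has finitely many polynomial pieces. By induction, each weight $\pi(c)$ is a continuous function of $t$ with finitely many polynomial pieces. Discard the endpoints of all these pieces. Discard also the isolated values of $t$ at which some product $\pi(c_0)\pi(c_1)$ equals a power of two. Only countably many values are discarded; fix any other $t\in(0,1)$. Weights are nonnegative, so $\pi(c)=0$ implies $\dot\pi(c)=0$. All sums below are therefore finite. Define the Fisher information at $v$ by
\[
I_v=\sum_{c\in\calC_v:\ \pi(c)>0}\frac{\dot\pi(c)^2}{\pi(c)}.
\]

We claim that $\sum_{c\in\calC_v}\dot\pi(c)=0$ at every node, that $I_i\le6u_i^2$ at leaf $i$, and that at internal nodes
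\begin{equation}\label{eq:recursion}
I_v\le\left(1+\frac{24}{W^2}\right)(I_{v_0}+I_{v_1}).
\end{equation}
At the leaves this is Lemma~\ref{lem:spline}(a). At an internal node, fix $c_0,c_1$ with $p=\pi(c_0)\pi(c_1)>0$. Put $\alpha=p\lg'(p)\in[1,2]$, $K_j=K(j-\lg p)$ and $K_j'=K'(j-\lg p)$. Differentiating \eqref{eq:weight} gives
\[
\dot\pi(c_0,c_1,j)=\dot p\,(K_j-\alpha K_j').
\]
(If $p$ is a power of two, it is locally constant by the choice of $t$, and both sides vanish.) By Lemma~\ref{lem:spline}(b), we have $\sum_j\dot\pi(c_0,c_1,j)=\dot p$ and
\[
\sum_{j:K_j>0}\frac{\dot\pi(c_0,c_1,j)^2}{\pi(c_0,c_1,j)}
=\frac{\dot p^2}{p}\sum_{j:K_j>0}\left(K_j-2\alpha K_j'+\alpha^2\frac{(K_j')^2}{K_j}\right)
\le\frac{\dot p^2}{p}\left(1+\frac{24}{W^2}\right).
\]
Now sum over $c_0,c_1$, using $\dot p=\dot\pi(c_0)\pi(c_1)+\pi(c_0)\dot\pi(c_1)$ and the induction hypothesis. We get $\sum\dot p=0$ and
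\[
\sum_{c_0,c_1}\frac{\dot p^2}{p}=I_{v_0}+I_{v_1}+2\Big(\sum_{c_0}\dot\pi(c_0)\Big)\Big(\sum_{c_1}\dot\pi(c_1)\Big)=I_{v_0}+I_{v_1}.
\]
This proves the claim.

Since $W^2\ge64H$, iterating \eqref{eq:recursion} over the $H$ levels gives $I_\rt\le6e^{3/8}\|u\|^2\le9\|u\|^2$. By Cauchy--Schwarz, $\sum_{c\in\calC_\rt}|\dot\pi(c)|\le\sqrt{I_\rt}\le3\|u\|$. Integrating over $t$ and applying Tonelli's theorem proves the lemma. \qed

\subsection{The Proof of Lemma~\ref{lem:prune}}

Write $\pi=\pi_\theta$. Let $c=(c_0,c_1,j)$ have positive weight, and put $p=\pi(c_0)\pi(c_1)$. Then $|j-\log_2p|\le3W/2+1\le2W$, so
\begin{equation}\label{eq:label}
p/R\le2^j\le Rp.
\end{equation}
If $q(c)<1$, then $s(c)=2dR\cdot2^j\ge2dp$. Since $\pi(c)\le p$, we obtain
\begin{equation}\label{eq:light}
q(c)<1\quad\Longrightarrow\quad\frac{\pi(c)}{s(c)}\le\frac1{2d}.
\end{equation}

\emph{(a)} Both statements are clear at the leaves, and we proceed by induction. The two subtrees of $v$ and the family $U_v$ are independent, so $c$ is alive with probability $s(c_0)s(c_1)q(c)=s(c)$. If $q(c)=1$, then $\pi(c)\le\pi(c_0)\pi(c_1)\le s(c_0)s(c_1)=s(c)$. If $q(c)<1$, we use \eqref{eq:light}.

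\emph{(b)} A leaf list has at most three elements. At an internal node, each pair $(c_0,c_1)$ has at most $3W$ labels of positive weight. By (a) and \eqref{eq:label},
\[
\E|\calL_v|=\sum_{c:\ \pi(c)>0}s(c)\le\sum_{c_0,c_1}3W\cdot2dR^2\,\pi(c_0)\pi(c_1)=6dWR^2.
\]

\emph{(c)} Let $M_v=\sum_{c\in\calL_v}\pi(c)/s(c)$. By (a) we have $\E M_v=1$, and $M_v=1$ at a leaf. At an internal node,
\[
M_v=\sum_{c\in\calL_{v_0}\times\calL_{v_1}\times\Z}\frac{\pi(c)}{s(c)}\one\{U_v(c)<q(c)\}.
\]
Condition on the lists of the two children. The mean of $M_v$ is then $\sum_c\pi(c)q(c)/s(c)=M_{v_0}M_{v_1}$. By pairwise independence and \eqref{eq:light}, its variance is
\[
\sum_c\frac{\pi(c)^2}{s(c)^2}\,q(c)(1-q(c))\le\frac1{2d}\sum_c\frac{\pi(c)q(c)}{s(c)}=\frac{M_{v_0}M_{v_1}}{2d}.
\]
The variables $M_{v_0}$ and $M_{v_1}$ are independent and have mean $1$. Therefore
\[
\E M_v^2\le\E M_{v_0}^2\cdot\E M_{v_1}^2+\frac1{2d}\le\left(1+\frac1{2d}\right)\E M_{v_0}^2\cdot\E M_{v_1}^2.
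\]
There are $d-1$ internal nodes, so $\E M_\rt^2\le e^{1/2}<2$. Given $\calL_\rt$, the number $|A_\theta|$ is a sum of pairwise independent indicators with total mean $M_\rt$. Hence $\E|A_\theta|=1$ and $\E|A_\theta|^2\le\E M_\rt^2+\E M_\rt\le3$. By Cauchy--Schwarz, $\Pr[A_\theta\ne\emptyset]\ge(\E|A_\theta|)^2/\E|A_\theta|^2\ge1/3$. \qed

\subsection{Bit Complexity of Algorithm~\ref{alg:round}}\label{app:bits}

Suppose that the coordinates of $\theta$ are rationals of bit length at most $l$. On $[2^e,2^{e+1}]$ we have $\lg p=e-1+2^{-e}p$, and $K$ is piecewise quadratic. So a positive weight \eqref{eq:weight} has bit length $O(l'+W)$ if the weights of the two children have bit length at most $l'$. Over $H=\log_2d$ levels, all bit lengths stay below $2^{O(H)}(l+W)$, which is polynomial in $d$ and $l$. By \eqref{eq:label}, the labels of examined candidates are polynomially bounded. Each $s(c)$ is a power of two between $\pi(c)$ and $1$, so it also has polynomial bit length.

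To generate one family $U$, encode the candidates injectively as nonzero, finitely supported binary sequences $e(c)$, using any standard encoding of integer tuples. Let $r_1,r_2,\dots$ be independent sequences of shared random bits. The $i$-th binary digit of $U(c)$ is the inner product of $e(c)$ and $r_i$ modulo $2$. Two distinct nonzero vectors over $\mathbb F_2$ are linearly independent, so the variables $U(c)$ are uniform and pairwise independent. Each digit requires only as many shared bits as the length of $e(c)$.

We compare $U(c)$ with a rational number digit by digit. The number of digits needed has a geometric tail, also conditionally on the lists that caused $c$ to be examined. Finally, a shared bit is indexed by its round, family, digit and position, and a fixed polynomial pairing function places it on a single random string. All executions thus use the same bits for the same purpose, and the expected running time is polynomial.

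\subsection{The Proof of Corollary~\ref{cor:mean}}

Let $\beta=\eps/(3\lceil\sqrt d\rceil)$ and $n=\lceil36^2d/(\rho\beta)^2\rceil$. Compute the empirical mean $\bar X$ of $n$ samples and return $\beta\,\TR(\bar X/\beta)$. Stop the call and return $0$ if it exceeds $4/\rho$ times its expected-time bound. We have $\E\|\bar X-\E X\|\le\sqrt{d/n}\le\rho\beta/36$. By Theorem~\ref{thm:round}(i), two executions disagree with probability at most $18\rho/36+2\cdot\rho/4=\rho$. By Theorem~\ref{thm:round}(ii), rounding moves $\bar X$ by at most $\frac32\beta\sqrt d\le\eps/2$. The error therefore exceeds $\eps$ only if the call times out or $\|\bar X-\E X\|>\eps/2$. These events have total probability at most $\rho/4+\rho/54\le\rho$. \qed

\section{Details for Algorithm~\ref{alg:learn}}\label{app:learn}

\begin{proof}[Proof of Lemma~\ref{lem:erm}]
Let $w_S$ be the minimizer of $F_S$, and put $g=\nabla F_S(w_\lambda)$. Since $\nabla F(w_\lambda)=0$, the vector $g$ is the centered average of $n$ independent copies of $\ell'(w_\lambda^\top\xi)\xi$. Using $(\ell')^2=2\ell$ and $\|\xi\|\le1$, we get
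\[
\E\|g\|^2\le\frac2n\E[\ell(w_\lambda^\top\xi)]\le\frac{2F^*}{n}.
\]
The $\lambda$-strong convexity of $F_S$ gives
\[
\|w_S-w_\lambda\|\le\frac{\|g\|}{\lambda},\qquad0\le F_S(w_\lambda)-F_S(w_S)\le\frac{\|g\|^2}{2\lambda},\qquad\|\hat w-w_S\|\le\gamma.
\]

Put $\bar F=\max\{F^*,a\}$, so that $\bar F\ge4\lambda$. Since $\|w_\lambda\|^2\le2F^*/\lambda$, we have $\ell(w_\lambda^\top\xi)\le4+\|w_\lambda\|^2\le3\bar F/\lambda$. Thus $F_S(w_\lambda)$ has mean $F^*$ and variance at most $3\bar F^2/(n\lambda)$. Our parameters satisfy $n\lambda\ge32/\gamma^2$. Comparing $F^*$ successively with $F_S(w_\lambda)$, $F_S(w_S)$ and $F_S(\hat w)$ gives
\[
\E|F_S(\hat w)-F^*|\le\bar F\sqrt{\frac3{n\lambda}}+\frac{\bar F}{n\lambda}+\frac{\lambda\gamma^2}{2}
\le\bar F\left(\gamma\sqrt{\frac3{32}}+\frac{\gamma^2}{32}+\frac{\gamma^2}{8}\right)\le\gamma\bar F.
\]

Now suppose that $F^*\le4a$. Then $\E\|w_S-w_\lambda\|^2\le8a/(n\lambda^2)\le\gamma^2$, and so $\E\|\hat w-w_\lambda\|\le2\gamma$. Finally, $\ell(t)\ge1/2$ for $t\le1$, so $\Pr[w_\lambda^\top\xi\le1]\le2F^*\le8a=\eps/32$.
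\end{proof}

\section{Details for Section~\ref{sec:lower}}\label{app:lower}

We first record three facts about $\mu$. Write $t=\theta^\top x$. Since $36b^2\le k/2$,
\begin{equation}\label{eq:omega}
|(\ln\omega)'(t)|=\frac{(k-3)|t|}{k-t^2}\le12b\qquad\text{for }|t|\le6b.
\end{equation}
Given $t$, the component of $x$ orthogonal to $\theta$ is uniform on a sphere of radius $\sqrt{k-t^2}$. This holds under $\mu$ and under $\nu_\theta^\pm$. For $u\perp\theta$ it gives
\begin{equation}\label{eq:cond}
\E[u^\top x\mid t]=0,\qquad\E[(u^\top x)^2\mid t]=\frac{k-t^2}{k-1}\|u\|^2\le2\|u\|^2.
\end{equation}
Under $\mu$, the variable $t$ is symmetric and its even moments are at most those of a standard Gaussian. The Chernoff bound therefore gives
\begin{equation}\label{eq:cap}
\mu\{t>b\}\le e^{-b^2/2}=\eps.
\end{equation}
In particular, $1-\eps\le\int\psi\omega\le1$.

\begin{proof}[Proof of Lemma~\ref{lem:lip}]
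The functions $\phi_\pm$ have bounded continuous derivatives, which vanish wherever the functions do. Move $\theta$ along a geodesic with unit velocity $u\perp\theta$. The score of one example, that is, the derivative of its log-density, is $(\phi_y'(t)/\phi_y(t))\,u^\top x$. By \eqref{eq:cond}, it has mean zero and second moment at most $2(4\eps J_++J_-)$, where
\[
J_\pm=\int_{\phi_\pm>0}\frac{(\phi_\pm')^2}{\phi_\pm}\,\omega\,dt.
\]
The density $\eta$ is supported on $[3b,6b]$ and satisfies $(\eta')^2\le2\eta/b^3$. With \eqref{eq:omega}, this yields
\[
J_+=\int_{\eta>0}\eta\left(\frac{\eta'}{\eta}-\frac{\omega'}{\omega}\right)^2dt\le\frac{12}{b^2}+288b^2\le300b^2.
\]
Next, $(\psi')^2\le(\pi/b)^2\psi$, and $\psi'$ vanishes for $t\le b$. By \eqref{eq:cap} and $b^2\ge23$, we get $J_-\le\pi^2\eps/(b^2(1-\eps))\le\eps$. The score thus has second moment at most $2500\,\eps b^2$.

The derivative of $\calD_\theta^n(E)$ is the expectation of $\one_E$ times the sum of $n$ independent scores. By Cauchy--Schwarz, its absolute value is at most $50b\sqrt{n\eps}$.
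\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:small}]
The set $\Theta_h$ is closed by Lemma~\ref{lem:lip}, and we may assume that it is nonempty. Let $A=\{x:h(\bar x)=1\}$ and let $\theta\in\Theta_h$. The error bound gives $\nu_\theta^+(A)\ge3/4$ and $\nu_\theta^-(A)\le2\eps$. Since $\phi_-(t)\ge1$ for $t\le b$, \eqref{eq:cap} implies
\begin{equation}\label{eq:muA}
\mu(A)\le\nu_\theta^-(A)+\mu\{t>b\}\le3\eps.
\end{equation}

Let $\dist(\theta',\theta)\le\Delta$. We show that $\nu_{\theta'}^+(A)$ is much larger than $\mu(A)$. Draw $x\sim\nu_\theta^+$, and put $t=\theta^\top x$ and $t'=\theta'^\top x$. Write $\theta'-\theta=\alpha\theta+u$ with $u\perp\theta$, so that $\alpha^2+\|u\|^2\le\Delta^2$. By \eqref{eq:cond},
\[
\E(t'-t)^2\le36b^2\alpha^2+2\|u\|^2\le36b^2\Delta^2.
\]
Hence $|t'-t|>b/48$ has probability at most $36\cdot48^2\Delta^2=4/25$. Also, $|t/b-9/2|>1$ has probability $2\int_1^{3/2}B=1/24$. Let $A'$ consist of the points of $A$ at which neither event occurs. Then $\nu_\theta^+(A')\ge\frac34-\frac4{25}-\frac1{24}\ge\frac12$.

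On $A'$ we have $|t'/b-9/2|\le5/4$, so $\eta(t')/\eta(t)\ge B(5/4)/B(0)=1/24$. By \eqref{eq:omega}, we also have $\omega(t)/\omega(t')\ge e^{-b^2/4}=\sqrt\eps$. It follows that $\phi_+(t')\ge(\sqrt\eps/24)\,\phi_+(t)$ on $A'$, and therefore
\[
\nu_{\theta'}^+(A)\ge\sqrt\eps/48\qquad\text{whenever }\dist(\theta',\Theta_h)\le\Delta.
\]

By rotation invariance, the average of $\nu^+_{\theta'}$ over $\theta'\sim\sigma$ is $\mu$. Markov's inequality and \eqref{eq:muA} now give
\[
\sigma\{\theta':\dist(\theta',\Theta_h)\le\Delta\}\le144\sqrt\eps\le1/2.
\]
The complement $E$ of this set has measure at least $1/2$. Every point within $\Delta/2$ of $\Theta_h$ is at distance at least $\Delta/2$ from $E$. Lemma~\ref{lem:sphere}(a) completes the proof.
\end{proof}

\end{document}
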